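\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}

\DeclareMathOperator{\Var}{Var}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vf}{V^{\mathrm{fix}}}
\newcommand{\Vm}{V_{\mathrm{mon}}}
\newcommand{\Vfm}{V^{\mathrm{fix}}_{\mathrm{mon}}}
\allowdisplaybreaks

\title{Efficient collection of incomplete data via ANOVA decompositions over decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a linear functional when measurements must be paid for and the statistician may decide sequentially which variable to record on which subject. We find the exact asymptotic minimal mean squared error over all such strategies and all estimators, and attain it without assumptions on the distribution. The optimal constant is the squared value of an $\ell_1$ generalised ANOVA problem whose components are indexed by decision trees. We then determine how much non-monotonic patterns of observation can be worth. With $d$ variables, the best monotonic design loses at most a factor $11(1+\log d)^2$, for every distribution, functional and subadditive cost. With equal costs the largest possible loss is $\{1+o(1)\}\log^2 d$. In contrast, a Missing At Random mechanism can be more efficient than every implementable design by a factor of order $d/\log d$. Finally, for finite sample spaces we characterise the minimax risk at every budget up to a universal constant, and we show that the logarithmic factor in multilevel estimators of Lipschitz nested expectations cannot be removed.
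\end{abstract}

\section{Introduction}

Many datasets are incomplete on purpose. When some variables are expensive, slow or invasive to record, a budget often buys more precision if different subjects receive different subsets of the measurements. This idea underlies two-phase sampling \citep{neyman,tao}, split questionnaires \citep{raghu}, item sampling in educational testing \citep{lord}, multilevel and multifidelity simulation \citep{giles,schaden} and active labelling in machine learning \citep{zrnic}.

Once the data have been collected, there is a good theory of how to use them. If the observed sets of variables are nested, the structure is called monotonic and the efficient estimator of a mean is an explicit combination of successive regressions \citep{rrz}. Otherwise there is generally no closed form. \citet{berrett} showed that the efficient variance is then the minimal value of a penalised generalised ANOVA problem, and constructed an efficient estimator by iterated nonparametric regression.

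These results take the design as given, and leave two questions. The first is which data should be collected, and what accuracy a budget can buy. There are exponentially many patterns to choose from, the next measurement on a subject can depend on those already made, and one can return to earlier subjects after seeing later ones. The second is whether non-monotonic structures are worth the difficulty that they cause. They form a far richer class than monotonic ones, and it is not obvious that their advantage is limited in any useful way. We answer both questions.

\subsection{Formal setting and contributions}

Let $X=(X_1,\ldots,X_d)$, with $d\geq2$, have an unknown distribution $P$ on a product $\cX=\prod_{j\in[d]}\cX_j$ of standard Borel spaces. For a known measurable $a:\cX\to\bbR^q$ the target is
\[
 \theta(P)=\bbE_P\{a(X)\}.
\]
Recording the variables in $S\subseteq[d]$ on one subject costs $c(S)<\infty$. We assume throughout that $c(\emptyset)=0$, that $c_j=c(\{j\})>0$ for every $j$, and that
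\[
 c(S)\leq c(S\cup T)\leq c(S)+c(T)\qquad\text{for all }S,T\subseteq[d].
\]
This allows recruitment fees and discounts for bundles of tests. By \emph{unit costs} we mean $c(S)=|S|$.

There is an unlimited supply of independent subjects $X^{(1)},X^{(2)},\ldots\sim P$. At each step a \emph{strategy} either stops or requests one variable of one subject, new or old. Its choice is a measurable function of an independent random seed and of everything seen so far. If it ends having recorded the set $S_i$ on subject $i$, its cost is $\sum_ic(S_i)$. A \emph{procedure with budget $B$} is a strategy whose expected cost is at most $B$ under every distribution in the model, together with an estimator based on the seed and the observations. We obtain the following results.

\begin{itemize}
\item In Section~\ref{Sec:Lower} we prove a local asymptotic minimax lower bound $V/B$ for all procedures. The constant $V$ comes from an ANOVA decomposition over decision trees, and its dual is a convex problem with dynamic programming constraints.
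\item In Section~\ref{Sec:Upper} we convert any design into a monotonic one at a loss of $O(\log^2d)$, uniformly over $P$, $a$ and $c$. The order is sharp, and with unit costs so is our leading constant. We also construct a procedure that attains $V$ at every $P$, with confidence intervals.
\item In Section~\ref{Sec:Ext} we show that optimising over Missing At Random mechanisms can understate $V$ by a factor of order $d/\log d$. We then give a dimension-free characterisation of the minimax risk for finite budgets, and find the minimax rate for Lipschitz functions of a total score.
\end{itemize}
All proofs not given in the text are in Appendix~\ref{Sec:Proofs}.

\subsection{Related work}

Our starting point is the variational formula of \citet{berrett} for a given collection of patterns and sample sizes. That work allows known distributional shifts, which we do not consider. See also \citet{xu} for tractable approximations to efficient estimators under non-monotonic missingness.

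Optimal designs are best understood when the order of measurement is prescribed. The two-phase problem goes back to \citet{neyman}, and modern treatments include \citet{gilbert}, \citet{tao} and \citet{zrnic}. For a given hierarchy of approximations, the analogous allocation is used in multilevel Monte Carlo \citep{giles,rhee}. For general patterns, the work known to us mainly concerns linear estimators and patterns chosen without looking at the subject. \citet{schaden} optimise best linear unbiased estimators over all such designs, which is an instance of the theory of \citet{elfving} and \citet{sagnol}. Gains over nested schemes are exhibited by \citet{chipperfield} and \citet{gorodetsky}. We know of no earlier determination of the largest possible gain.

\citet{armstrong} and \citet{lisimchi} give efficiency bounds for sequential treatment assignment, and \citet{zhang} study longitudinal adaptive designs. In our problem the choice is of variables to record, in any order, and measurements on different subjects may be interleaved. Reductions from many subjects to one appear in \citet{lee} for mixtures of coins, and related comparisons of information with expected query cost are made by \citet{bendavid} for Boolean functions. Those results hold up to constant factors.

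Several of our tools are classical. The first step in our monotonic construction is Maurey's sampling argument \citep{pisier,barron}. Our finite-budget theorem extends the duality argument of \citet{polyanskiy}, which treats a given experiment and builds on \citet{donoho}, to the choice of experiment. \citet{robinsgill} discovered that some Missing At Random mechanisms cannot be generated sequentially, and Section~\ref{Sec:MAR} quantifies the statistical effect of this. A related comparison in complexity theory is between decision trees and partitions into subcubes \citep{jain,ambainis}.

\subsection{Notation}

We write $[d]=\{1,\ldots,d\}$, $x_S=(x_j:j\in S)$, $|\cdot|$ for the Euclidean norm or the size of a set, and $d_{\mathrm{TV}}$ for total variation distance. Let $H$ be the Hilbert space of $\bbR^q$-valued functions that are square-integrable and centred under $P$, with $\langle g,h\rangle=\bbE\{g(X)^Th(X)\}$ and norm $\|\cdot\|$. We always assume that $\bar a=a-\theta(P)\in H$. Put $h_S=\bbE\{h(X)\mid X_S\}$. For random vectors, $\Var$ is the trace of the covariance matrix. Finally, $c_{\min}=\min_jc_j$ and $\kappa=c([d])/c_{\min}$.

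\section{Problem formulation and main results}

A \emph{protocol} $\tau$ is a deterministic decision tree for one subject. At each step it applies a measurable rule to that subject's values seen so far, and either stops or selects another variable. Write $\tau(x)\subseteq[d]$ for the set eventually recorded, and
\[
 C(\tau)=C_P(\tau)=\bbE_P\,c(\tau(X)).
\]
The \emph{null} protocol records nothing; every other protocol has $C(\tau)\geq c_{\min}$. A protocol is \emph{fixed} if $\tau(x)$ does not depend on $x$. Running two protocols in turn gives a protocol, their union.

The event $\{\tau(X)=S\}$ is determined by $X_S$. On this event, therefore, the conditional distribution of $X$ given the output of $\tau$ is its conditional distribution given $X_S$. If $H_\tau\subseteq H$ consists of the functions of this output and $E_\tau$ is the projection onto $H_\tau$, then
\begin{equation}\label{Eq:Stop}
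 E_\tau h=h_S\quad\text{on }\{\tau(X)=S\}.
\end{equation}
We write $\sigma\subseteq\tau$ if $\sigma(x)\subseteq\tau(x)$ for all $x$. In that case $\sigma$ can be run on the output of $\tau$, so $H_\sigma\subseteq H_\tau$.

Suppose that $\bar a=\sum_k\alpha_k$ with $\alpha_k\in H_{\tau_k}$, and that $\lambda_k$ subjects receive protocol $\tau_k$. The sum of the sample means of the $\alpha_k$ has variance $\sum_k\|\alpha_k\|^2/\lambda_k$. For fixed protocols this is, up to scaling, the objective function of \citet{berrett} without shifts. The expected cost is $\sum_k\lambda_kC(\tau_k)$. By the Cauchy--Schwarz inequality, the infimum over $\lambda$ of the product of variance and cost is $\{\sum_kC(\tau_k)^{1/2}\|\alpha_k\|\}^2$. This leads us to define
\begin{equation}\label{Eq:V}
 V=V(P)=\inf\biggl\{\Bigl(\sum_{k=1}^KC(\tau_k)^{1/2}\|\alpha_k\|\Bigr)^2:\ \alpha_k\in H_{\tau_k},\ \sum_{k=1}^K\alpha_k=\bar a\biggr\},
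\end{equation}
where the infimum is also over $K$ and the protocols.

\begin{thm}\label{Thm:Main}
Suppose that $a$ is bounded.
\begin{itemize}
\item[(i)] There are procedures, not depending on $P$ and never spending more than $B$, whose estimators satisfy, for every $P$,
\[
 \lim_{\epsilon\downarrow0}\ \limsup_{B\to\infty}\ \sup_{Q:\,d_{\mathrm{TV}}(Q,P)\leq\epsilon}B\,\bbE_Q|\hat\theta_B-\theta(Q)|^2\leq V(P).
\]
\item[(ii)] For every $P$ and any procedures with budget $B$ and estimators $\theta_B$,
\[
 \lim_{M\to\infty}\ \liminf_{B\to\infty}\ \sup_{Q:\,d_{\mathrm{TV}}(Q,P)\leq MB^{-1/2}}B\,\bbE_Q|\theta_B-\theta(Q)|^2\geq V(P).
\]
\end{itemize}
\end{thm}

No density or smoothness is required. The procedure in (i) takes a small pilot sample and then assigns protocols to new subjects in fixed proportions. Thus returning to earlier subjects brings no first-order gain.

Our second main result compares $V$ with its value for simpler designs. Define $\Vf$ by restricting~\eqref{Eq:V} to fixed protocols, $\Vm$ by restricting it to chains $\tau_1\subseteq\cdots\subseteq\tau_K$, and $\Vfm$ by imposing both restrictions. Then $\Vf$ corresponds to the best design with data missing completely at random, and $\Vfm$ to the best such design with nested patterns. In the designs behind $\Vm$ all subjects follow one decision tree, and only the point at which they leave it is randomised. We call these designs monotonic too, since the information they give on a subject is nested.

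\begin{thm}\label{Thm:Mon}
Let $\Gamma=\min\{(1+\log\kappa)^2,\ 11(1+\log d)^2\}$. For every $P$, $a$ and $c$,
\[
 V\leq\Vm\leq\Gamma V\qquad\text{and}\qquad\Vf\leq\Vfm\leq\Gamma\Vf.
\]
With unit costs, the suprema of $\Vm/V$ and of $\Vfm/\Vf$ over $\cX$, $P$ and $a$ are both $\{1+o(1)\}\log^2d$ as $d\to\infty$.
\end{thm}

In particular, among the $2^d$ patterns there is always a chain of at most $d$ that is within a squared logarithm of the best combination of all of them. The worst case occurs in a very ordinary model.

\begin{eg}\label{Eg:Factor}
Take unit costs and $X_j=Z+\sigma\xi_j$, where $Z,\xi_1,\ldots,\xi_d$ are independent standard normal variables. Let $a(X)=d^{-1}\sum_jX_j$. Recording one variable per subject gives $\Vf\leq1+\sigma^2$. We show in the appendix that
\begin{equation}\label{Eq:Factor}
 \Vm\geq\sigma^2\biggl(\sum_{k=1}^d\frac1{k+\sigma^2}\biggr)^2.
\end{equation}
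With $\sigma^2=\log d$, this gives $\Vm/\Vf\geq\{1-o(1)\}\log^2d$.
\end{eg}

Replacing $a$ by $a'$ changes the square root of each of our four constants by at most $c([d])^{1/2}\|\bar a-\bar a'\|$, because the difference can be assigned to the complete protocol $[d]$. Hence the same worst case is approached by bounded $a$.

\section{Lower bound}\label{Sec:Lower}

\subsection{ANOVA decompositions over decision trees}

Call $h\in H$ \emph{feasible} if $\|E_\tau h\|^2\leq C(\tau)$ for every protocol $\tau$. Viewing $h$ as a score function, this says that no protocol gains more than one unit of Fisher information per unit spent.

\begin{prop}\label{Prop:Dual}
We have $V^{1/2}=\max\{\langle\bar a,h\rangle:h\text{ is feasible}\}$. The same formula holds for $\Vf$ if only fixed protocols are used in the constraint. Moreover, $h$ is feasible if and only if there are integrable functions $W_S(x_S)$ with $W_\emptyset=0$ such that, almost surely,
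\begin{equation}\label{Eq:Bellman}
 W_S\geq|h_S|^2-c(S)\quad\text{and}\quad W_S\geq\bbE(W_{S\cup\{j\}}\mid X_S)\qquad\text{for }S\subseteq[d],\ j\notin S.
\end{equation}
\end{prop}

When $\cX$ is finite, the number of protocols can be doubly exponential in $d$. Formula~\eqref{Eq:Bellman} reduces the computation of $V$ to a second-order cone programme with one auxiliary variable per partial record. Its size is still exponential in $d$, as is that of a general $P$.

\subsection{Local asymptotic minimax lower bound}

The next result transfers a bound on information per unit cost from protocols to arbitrary strategies, with no loss. It is nonasymptotic, and implies Theorem~\ref{Thm:Main}(ii) for all square-integrable $a$.

\begin{prop}\label{Prop:Info}
Let $h\in H$ be bounded and let $r,\eta>0$. Suppose that $1+t^Th>0$ for $t\in(-r,r)^q$, and define $dP_t=(1+t^Th)\,dP$. Suppose that, for all such $t$ and all protocols $\tau$,
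\begin{equation}\label{Eq:Info}
 \bbE_P\biggl(\frac{|E_\tau h|^2}{1+t^TE_\tau h}\biggr)\leq\eta\,C_{P_t}(\tau).
\end{equation}
Then every procedure with budget $B$ satisfies
\[
 \sup_{t\in(-r,r)^q}\bbE_{P_t}|\hat\theta-\theta(P_t)|^2\geq\frac{\langle\bar a,h\rangle^2}{\eta B+q\pi^2/r^2}.
\]
If $h$ is feasible and $|t^Th|\leq\delta<1$ throughout, then~\eqref{Eq:Info} holds with $\eta=(1-\delta)^{-2}$.
\end{prop}

\subsection{Examples and special cases}

Duality tells us exactly when planned missingness is useful.

\begin{cor}\label{Cor:Complete}
Suppose that $\bar a\neq0$. Collecting only complete records is optimal, that is $V=c([d])\|\bar a\|^2$, if and only if
\[
 \frac{\|E_\tau\bar a\|^2}{\|\bar a\|^2}\leq\frac{C(\tau)}{c([d])}\qquad\text{for every protocol }\tau.
\]
The same holds for $\Vf$ and fixed protocols.
\end{cor}

Indeed, a feasible $h$ has $\|h\|^2\leq c([d])$, so the value $c([d])^{1/2}\|\bar a\|$ can be attained only by $h=c([d])^{1/2}\bar a/\|\bar a\|$.

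With unit costs we have $\|\bar a\|^2\leq V\leq\Vf\leq d\|\bar a\|^2$. Unlike non-monotonicity, adaptivity within a subject can be worth a factor of order $d$.

\begin{eg}
Take unit costs and $d\geq3$. Let $X_1$ be uniform on $\{2,\ldots,d\}$, let the other variables be independent random signs, and let $a(X)=X_{X_1}$. Thus a screening question identifies the relevant test, and $V\leq2$. However, $\|\bar a_S\|^2$ equals $(|S|-1)/(d-1)$ if $1\in S$ and $|S|/(d-1)^2$ otherwise. Both are at most $|S|/d$, so $\Vf=d$.
\end{eg}

There are also natural settings in which the simpler designs lose nothing.

\begin{prop}\label{Prop:Special}
\begin{itemize}
\item[(i)] If $P$ is a product distribution and $c(S)=\sum_{j\in S}c_j$, then $\Vfm=\Vf$.
\item[(ii)] If $P$ is Gaussian and $a$ is linear, then $V=\Vf$, and linear $\alpha_k$ suffice. Moreover, $V(Q)\leq V(P)$ for every $Q$ with the same covariance matrix.
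\end{itemize}
\end{prop}

Part (ii) shows that optimised linear estimators, as in \citet{schaden}, cannot be improved at Gaussian distributions by any sequential or nonlinear procedure. It parallels the classical result that adaption does not help for linear Gaussian problems \citep{traub}.

\section{Upper bound}\label{Sec:Upper}

\subsection{Construction of a monotonic design}

Consider a chain $\tau_1\subseteq\cdots\subseteq\tau_K\equiv[d]$ with sample sizes $\lambda_k>0$, and let $\tau_0$ be null. Put $n_k=\sum_{l\geq k}\lambda_l$ and $\Delta_k=(E_{\tau_k}-E_{\tau_{k-1}})\bar a$. Projecting onto the orthogonal spaces $H_{\tau_k}\ominus H_{\tau_{k-1}}$ and applying Cauchy--Schwarz in each gives
\begin{equation}\label{Eq:Chain}
 \min_{\sum_k\alpha_k=\bar a}\ \sum_k\frac{\|\alpha_k\|^2}{\lambda_k}=\sum_k\frac{\|\Delta_k\|^2}{n_k},
 \qquad\text{attained at }\alpha_k=\lambda_k\sum_{l\leq k}\frac{\Delta_l}{n_l}.
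\end{equation}
This is the familiar closed form for monotonic data. We use a continuous version of it, in terms of the prediction error $e(\tau)=\|\bar a-E_\tau\bar a\|^2$.

\begin{lemma}\label{Lemma:Time}
We have
\[
 \Vm=\inf\ \int_0^\infty e(\sigma_t)\,dt\ \int_0^\infty\frac{C(\sigma_t)}{t^2}\,dt,
\]
where the infimum is over increasing families of protocols $(\sigma_t)_{t>0}$ for which both integrals are finite. The same holds for $\Vfm$ with fixed protocols.
\end{lemma}

A measurement that enters the family at time $t$ is made with probability proportional to $1/t$. This time may depend on earlier values, so Neyman's allocation is included.

To prove Theorem~\ref{Thm:Mon}, start from a nearly optimal design and let its protocols arrive according to Poisson processes with rates $\lambda_k$. The union of those that have arrived by time $t$ has expected cost at most $t$ and expected prediction error at most about $V/t$. Both integrals are then logarithmic, which gives the bound in terms of $\kappa$. Removing the dependence on the costs takes more work. We use the cheaper variables to decide, subject by subject, when each dearer variable should be forbidden and when it should be compulsory. This confines its random treatment to a window of length $2\log d$ on the logarithmic time scale.

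One consequence is a reduction of design to cost-sensitive prediction for a single subject.

\begin{cor}\label{Cor:Pred}
Let $\mathcal K(t)=\inf_\tau\{e(\tau)+C(\tau)/t^2\}$ and $A=\int_0^\infty\mathcal K(t)\,dt$. Then
\[
 \frac{A^2}{4\Gamma}\leq V\leq\Vm\leq A^2.
\]
The last bound is obtained by solving the prediction problem at $t=2^i$, $i\in\mathbb Z$, and running the resulting protocols in order.
\end{cor}

\subsection{Data-driven procedure}

A \emph{plan} $\phi$ consists of non-null protocols $\tau_1,\ldots,\tau_K$, bounded functions $\alpha_k$ of their outputs, and positive weights $w_0,\ldots,w_K$ summing to one. Here the $\alpha_k$ need not be centred. Set $\tau_0\equiv[d]$ and $\alpha_0=a-\sum_{k\geq1}\alpha_k$, and define
\[
 v_\phi(P)=\sum_{k=0}^K\frac{\Var_P(\alpha_k)}{w_k},\qquad\gamma_\phi(P)=\sum_{k=0}^Kw_kC_P(\tau_k).
\]

\begin{lemma}\label{Lemma:Dense}
There is a sequence of plans $\phi_1,\phi_2,\ldots$ such that $\inf_iv_{\phi_i}(P)\gamma_{\phi_i}(P)=V(P)$ for every $P$.
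\end{lemma}

Let $a$ be bounded. Let $\Phi_B$ contain those $\phi_i$ with $i\leq\log B$ for which all $1/w_k$ and $\sup_x|\alpha_k(x)|$ are at most $\log B$. For large $B$ our procedure is as follows.
\begin{enumerate}
\item Collect $\lceil B^{1/2}\rceil$ complete records, with empirical distribution $\hat P$. Choose $\hat\phi\in\Phi_B$ to minimise $v_\phi(\hat P)\gamma_\phi(\hat P)$, and call the minimum $\hat V$.
\item For each $k$ in the chosen plan, apply $\tau_k$ to $\lfloor(1-1/\log B)Bw_k/\gamma_{\hat\phi}(\hat P)\rfloor$ new subjects.
\item Let $\hat\theta_B$ be the sum of the corresponding sample means of $\alpha_0,\ldots,\alpha_K$.
\end{enumerate}
If a measurement would take the total cost above $B$, we stop and return zero instead.

\subsection{Confidence intervals}

\begin{prop}\label{Prop:Upper}
This procedure satisfies Theorem~\ref{Thm:Main}(i). If $q=1$ and $V(P)>0$, then under $P$ we have $\hat V\to V(P)$ in probability and $B^{1/2}\{\hat\theta_B-\theta(P)\}\to N(0,V(P))$ in distribution.
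\end{prop}

Normal intervals centred at $\hat\theta_B$ with standard error $(\hat V/B)^{1/2}$ therefore have asymptotically correct coverage. Since nothing is assumed about $P$, we give no rate for the convergence of $\hat V$.

\section{Extensions}\label{Sec:Ext}

\subsection{Missing At Random}\label{Sec:MAR}

A random observed set $R\subseteq[d]$ is Missing At Random (MAR) if $\bbP(R=S\mid X=x)=M_S(x_S)$ for every $S$. Every mixture of protocols is MAR, and the efficiency theory of \citet{rrz} covers all MAR mechanisms with $M_{[d]}$ bounded away from zero. It is therefore tempting to choose a design by optimising over these mechanisms. This can give a very misleading answer.

\begin{thm}\label{Thm:MAR}
Take unit costs and $d$ sufficiently large. There exist a finite $\cX$, a distribution $P$, a function $a:\cX\to\{-1,1\}$, a MAR mechanism and a statistic $\psi(R,X_R)$ such that, for every $x\in\cX$,
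\[
 M_{[d]}(x)\geq\frac1{d+2},\qquad\bbE(|R|\mid X=x)\leq5\log_2d+6,\qquad\bbE(\psi\mid X=x)=a(x),
\]
and such that $\Var_P(\psi)=1$, while $V(P)\geq d/3$.
\end{thm}

Here MAR data give a product of variance and cost of order $\log d$, with an estimator that is unbiased for every distribution. Yet no procedure improves on complete records by more than a factor of three. The gap is within a logarithm of the largest possible, since a non-empty record costs at least one and is no more informative than a complete record.

\subsection{Finite budgets}

When $d$ is large, we may be unable to afford even one complete record. To cover this regime, let $\cX$ be finite, let $q=1$, and let $\mathcal P$ be any non-empty compact convex set of distributions. Write $\mathcal R(B)$ for the minimax mean squared error over $\mathcal P$ among all procedures with budget $B$.

A \emph{linear procedure} applies each protocol $\tau$ to an independent Poisson$(\lambda_\tau)$ number of subjects $X^{(\tau,i)}$ and returns $b_0+\sum_\tau\lambda_\tau^{-1}\sum_i\alpha_\tau(X^{(\tau,i)})$. The constant $b_0$, the rates $\lambda_\tau>0$ and the functions $\alpha_\tau$ of the outputs are chosen in advance. The best worst-case risk of such a procedure is
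\[
 \mathcal R_{\mathrm{lin}}(B)=\inf_{b_0,\lamb\!\!da,\alpha}\ \s\!\!up_{P\in\mathcal P}\biggl[\Bigl\{\bbE_P\Bigl(a-b_0-\sum_\tau\alpha_\tau\Bigr)\Bigr\}^2+\sum_\tau\frac{\bbE_P(\alpha_\tau^2)}{\lambda_\tau}\biggr],
\]
subject to $\sup_{P\in\mathcal P}\sum_\tau\lambda_\tau C_P(\tau)\leq B$. This is a convex ANOVA problem in which a remainder may be left unestimated.

\begin{thm}\label{Thm:Finite}
For every such $\cX$ and $\mathcal P$, and every $a$, $c$ and $B>0$,
\[ \mathcal R(B)\leq\mathcal R_{\mathrm{lin}}(B)\leq174\,\mathcal R(B).
\]
\end{thm}

In the worst case, then, learning across subjects and nonlinear estimation together gain at most a universal constant.

We finish with an application to item sampling. A test has $d$ binary items with unit costs, and the target is the population mean of $\varphi(\bar X)$, where $\bar X$ is a subject's average score. Equivalently, this is a nested expectation with $d$ inner samples. Let $\mathcal R_\varphi(B,d)$ be the minimax risk over all distributions on $\{0,1\}^d$.

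\begin{thm}\label{Thm:Items}
There are universal constants $C_0,C_1>0$ such that, whenever $\min(B,d)\geq C_0$,
\[
 \frac{\log^2\min(B,d)}{C_1B}\leq\sup_{\varphi\ \text{$1$-Lipschitz}}\mathcal R_\varphi(B,d)\leq\frac{C_1\log^2\min(B,d)}{B}.
\]
The lower bound holds for a single $\varphi$ that does not depend on $B$ or $d$.
\end{thm}

The upper bound is the usual multilevel Monte Carlo bound \citep{giles}, giving accuracy $\epsilon$ at cost of order $\epsilon^{-2}\log^2(1/\epsilon)$. The lower bound shows that, for Lipschitz outer functions, no adaptive procedure can reduce this order.

\begin{thebibliography}{99}\small
\bibitem[Ambainis et al.(2016)]{ambainis} Ambainis, A., Kokainis, M. and Kothari, R. (2016). Nearly optimal separations between communication (or query) complexity and partitions. \emph{Computational Complexity Conference}.
\bibitem[Armstrong(2022)]{armstrong} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
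\bibitem[Barron et al.(2008)]{barron} Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36.
\bibitem[Ben-David and Blais(2020)]{bendavid} Ben-David, S. and Blais, E. (2020). A new minimax theorem for randomized algorithms. \emph{FOCS}.
\bibitem[Benaloh and Leichter(1990)]{benaloh} Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. \emph{CRYPTO '88}.
\bibitem[Berrett(2024)]{berrett} Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.
\bibitem[Chipperfield and Steel(2009)]{chipperfield} Chipperfield, J. O. and Steel, D. G. (2009). Design and estimation for split questionnaire surveys. \emph{J. Off. Stat.} 25.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
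\bibitem[Elfving(1952)]{elfving} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.} 23.
\bibitem[Gilbert et al.(2014)]{gilbert} Gilbert, P. B., Yu, X. and Rotnitzky, A. (2014). Optimal auxiliary-covariate-based two-phase sampling design for semiparametric efficient estimation of a mean or mean difference, with application to clinical trials. \emph{Stat. Med.} 33.
\bibitem[Giles(2015)]{giles} Giles, M. B. (2015). Multilevel Monte Carlo methods. \emph{Acta Numer.} 24.
\bibitem[Gill and Levit(1995)]{gilllevit} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem[Gorodetsky et al.(2020)]{gorodetsky} Gorodetsky, A. A., Geraci, G., Eldred, M. S. and Jakeman, J. D. (2020). A generalized approximate control variate framework for multifidelity uncertainty quantification. \emph{J. Comput. Phys.} 408.
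\bibitem[Jain and Klauck(2010)]{jain} Jain, R. and Klauck, H. (2010). The partition bound for classical communication complexity and query complexity. \emph{Conference on Computational Complexity}.
\bibitem[Lee and Valiant(2021)]{lee} Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{SODA}.
\bibitem[Li and Simchi-Levi(2026)]{lisimchi} Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\bibitem[Lord(1962)]{lord} Lord, F. M. (1962). Estimating norms by item-sampling. \emph{Educ. Psychol. Meas.} 22.
\bibitem[Neyman(1938)]{neyman} Neyman, J. (1938). Contribution to the theory of sampling human populations. \emph{J. Amer. Statist. Assoc.} 33.
\bibitem[Pisier(1981)]{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
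\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Raghunathan and Grizzle(1995)]{raghu} Raghunathan, T. E. and Grizzle, J. E. (1995). A split questionnaire survey design. \emph{J. Amer. Statist. Assoc.} 90.
\bibitem[Rhee and Glynn(2015)]{rhee} Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.
\bibitem[Robins and Gill(1997)]{robinsgill} Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. \emph{Stat. Med.} 16.
\bibitem[Robins et al.(1994)]{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
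\bibitem[Sagnol(2011)]{sagnol} Sagnol, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. \emph{J. Statist. Plann. Inference} 141.
\bibitem[Schaden and Ullmann(2020)]{schaden} Schaden, D. and Ullmann, E. (2020). On multilevel best linear unbiased estimators. \emph{SIAM/ASA J. Uncertain. Quantif.} 8.
\bibitem[Tao et al.(2020)]{tao} Tao, R., Zeng, D. and Lin, D. Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115.
\bibitem[Traub et al.(1988)]{traub} Traub, J. F., Wasilkowski, G. W. and Wo\'zniakowski, H. (1988). \emph{Information-Based Complexity}. Academic Press.
\bibitem[Xu et al.(2025)]{xu} Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.
\bibitem[Zhang and van der Laan(2026)]{zhang} Zhang, W. and van der Laan, M. (2026). Longitudinal adaptive experimental design for learning multiple target estimands with semiparametric efficient inference. arXiv:2607.29421.
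\bibitem[Zrnic and Cand\`es(2024)]{zrnic} Zrnic, T. and Cand\`es, E. J. (2024). Active statistical inference. \emph{ICML}.
\end{thebibliography}

\appendix

\section{Proofs of main results}\label{Sec:Proofs}

\subsection{Proofs for Section~\ref{Sec:Lower}}

\begin{proof}[Proof of Proposition~\ref{Prop:Dual}]
For $g\in H$, let $\mathcal N(g)^2$ be the right-hand side of~\eqref{Eq:V} with $g$ in place of $\bar a$. Then $\mathcal N$ is homogeneous and subadditive, and $c_{\min}^{1/2}\|g\|\leq\mathcal N(g)\leq c([d])^{1/2}\|g\|$. If $h$ is feasible and $\alpha\in H_\tau$, then $\langle\alpha,h\rangle=\langle\alpha,E_\tau h\rangle\leq C(\tau)^{1/2}\|\alpha\|$. Hence $\langle\bar a,h\rangle\leq\mathcal N(\bar a)$.

Conversely, the Hahn--Banach and Riesz theorems give $h\in H$ with $\langle g,h\rangle\leq\mathcal N(g)$ for all $g$, and with equality at $\bar a$. Taking $g=E_\tau h$ gives $\|E_\tau h\|^2\leq C(\tau)^{1/2}\|E_\tau h\|$, so $h$ is feasible. The argument for fixed protocols is identical.

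If~\eqref{Eq:Bellman} holds, then $W$ evaluated along any protocol is a supermartingale started from zero. By~\eqref{Eq:Stop}, $\|E_\tau h\|^2-C(\tau)\leq0$. For the converse, define backwards in $|S|$
\[
 W_S=\max\Bigl\{|h_S|^2-c(S),\ \max_{j\notin S}\bbE(W_{S\cup\{j\}}\mid X_S)\Bigr\}.
\]
Then $W_\emptyset\geq0$. The protocol $\tau$ that always takes a maximising action has $\|E_\tau h\|^2-C(\tau)=W_\emptyset$, so feasibility forces $W_\emptyset=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Info}]
Number the subjects in order of recruitment. Let $\mathcal G_m$ be generated by the seed and the first $m$ requests and answers, and let $S_1,\ldots,S_m$ be the sets recorded by then. Given the seed, whether a particular sequence of requests is made depends only on the entries that it requests. Conditionally on $\mathcal G_m$, the subjects are therefore independent, and each has the conditional distribution of $X$ given its recorded entries. It also follows that the likelihood ratio of $t$ against $0$ on $\mathcal G_m$ is $\prod_{i\leq m}\{1+t^Th_{S_i}(X^{(i)})\}$. The score is thus $\sum_{i\leq m}Y_i$, where
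\[
 Y_i=\frac{h_{S_i}(X^{(i)})}{1+t^Th_{S_i}(X^{(i)})}=\bbE_{P_t}\{g(X^{(i)})\mid\mathcal G_m\},\qquad g=\frac h{1+t^Th}.
\]
For $i\neq l$, conditional independence gives $\bbE_{P_t}(Y_i^TY_l)=\bbE_{P_t}\{g(X^{(i)})^Tg(X^{(l)})\}=0$.

Now condition on the seed and on the full records of all subjects other than $i$. The strategy then acts on $X^{(i)}$ as a protocol $\tau$. By~\eqref{Eq:Stop}, the conditional expectation of $|Y_i|^2$ is the left-hand side of~\eqref{Eq:Info}. Hence $\bbE_{P_t}|Y_i|^2\leq\eta\,\bbE_{P_t}c(S_i)$. Summing over $i$, the Fisher information $I_m(t)$ of $\mathcal G_m$ has trace at most $\eta B$.

Give $t$ the prior density $\prod_{l\leq q}r^{-1}\cos^2\{\pi t_l/(2r)\}$, whose Fisher information has trace $q\pi^2/r^2$. The map $t\mapsto\theta(P_t)$ is affine with divergence $\langle\bar a,h\rangle$. The multivariate van Trees inequality \citep{gilllevit} bounds the Bayes risk below by the squared mean divergence divided by the sum of the mean trace of $I_m(t)$ and the trace of the prior information. This is at least the claimed bound. As $m\to\infty$, the posterior means converge in $L^2$ to the posterior mean given all the data, so the same bound holds for the whole experiment.

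Finally, suppose that $h$ is feasible and $|t^Th|\leq\delta$. The left-hand side of~\eqref{Eq:Info} is at most $C_P(\tau)/(1-\delta)$, and $C_P(\tau)\leq C_{P_t}(\tau)/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}(ii)]
Let $h^*$ be the maximiser in Proposition~\ref{Prop:Dual}. Given $\epsilon>0$, choose a bounded $h'\in H$ with $\|h'-h^*\|\leq\epsilon c_{\min}^{1/2}$. Then $h=h'/(1+\epsilon)$ is feasible, and $\langle\bar a,h\rangle\to V^{1/2}$ as $\epsilon\to0$. Apply Proposition~\ref{Prop:Info} with $r=M'B^{-1/2}$. We have $d_{\mathrm{TV}}(P_t,P)\leq q^{1/2}M'B^{-1/2}\sup_x|h(x)|$, and we may take $\eta\to1$ as $B\to\infty$. The left-hand side of (ii) is therefore at least $\langle\bar a,h\rangle^2/(1+q\pi^2/M'^2)$. Let $M'\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Special}]
(i) Let $\bar a=\sum_{T\neq\emptyset}\tilde a_T$ be the Hoeffding decomposition. Take sample sizes $(\lambda_S)$ and put $\mu_j=\sum_{S\ni j}\lambda_S$. Projecting onto each Hoeffding space shows that any decomposition $\bar a=\sum_S\alpha_S$ satisfies
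\[
 \sum_S\frac{\|\alpha_S\|^2}{\lambda_S}\geq\sum_T\frac{\|\tilde a_T\|^2}{\sum_{S\supseteq T}\lambda_S}\geq\sum_T\|\tilde a_T\|^2\max_{j\in T}\frac1{\mu_j}.
\]
For $\sigma_t=\{j:t\mu_j\geq1\}$, the right-hand side is $\int e(\sigma_t)\,dt$, while $\int C(\sigma_t)t^{-2}dt=\sum_jc_j\mu_j=\sum_S\lambda_Sc(S)$. Now use Lemma~\ref{Lemma:Time}.

(ii) Each $E_S$ is self-adjoint and preserves the space of centred linear functions, so it commutes with the projection onto that space. Applying this projection shows that, for $\Vf$, both the $\alpha_k$ in~\eqref{Eq:V} and the dual maximiser $h$ may be taken to be linear. Then $\Var(h\mid X_S)=\|h\|^2-\|h_S\|^2$ is non-random. For any protocol,
\[
 \|E_\tau h\|^2=\sum_S\bbP\{\tau(X)=S\}\,\|h_S\|^2\leq C(\tau).
\]
Thus $h$ is feasible and $V=\Vf$. The validity and the value of a linear decomposition depend only on the covariance matrix, which proves the last claim.
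\end{proof}

\subsection{Proofs for Section~\ref{Sec:Upper}}

\begin{proof}[Proof of Lemma~\ref{Lemma:Time}]
Any chain can be extended by the complete protocol with a zero component. By~\eqref{Eq:Chain}, $\Vm$ is therefore the infimum of $(\sum_k\|\Delta_k\|^2/n_k)\sum_k\lambda_kC(\tau_k)$ over chains ending in $[d]$. These two factors are the two integrals for the step family that is null before time $1/n_1$ and switches to $\tau_k$ at time $1/n_k$.

It remains to approximate a general family by step families. For $s>1$ and an integer $I\geq1$, let $\sigma_t'=\sigma_{s^i}$ when $s^i\leq t<s^{i+1}$ and $|i|\leq I$. Let $\sigma'_t$ be null for smaller $t$ and complete for larger $t$. By monotonicity,
\[
 \int e(\sigma'_t)\,dt\leq s^{-I}\|\bar a\|^2+s\int e(\sigma_t)\,dt,\qquad
 \int\frac{C(\sigma'_t)}{t^2}\,dt\leq\int\frac{C(\sigma_t)}{t^2}\,dt+\frac{c([d])}{s^{I+1}}.
\]
Let $I\to\infty$ and then $s\downarrow1$.
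\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Mon}]
Rescale so that $c_{\min}=1$, and assume that $\bar a\neq0$. Fix a decomposition in~\eqref{Eq:V} with all $\alpha_k\neq0$, and write $\nu^2$ for its value. Taking $\lambda_k=\|\alpha_k\|/\{\nu C(\tau_k)^{1/2}\}$, we have
\begin{equation}\label{Eq:Rates}
 \sum_k\lambda_kC(\tau_k)=1,\qquad\sum_k\frac{\|\alpha_k\|^2}{\lambda_k}=\nu^2\geq\|\bar a\|^2.
\end{equation}
Let $N_k(\cdot)$ be independent Poisson processes of rates $\lambda_k$, independent of $X$, and write $\bbE_N$ for expectation over them. We will construct increasing families $(\sigma_t)$ depending on $N$. Non-negative random variables satisfy $\bbE(YZ)^{1/2}\leq(\bbE Y\,\bbE Z)^{1/2}$. By Lemma~\ref{Lemma:Time}, it therefore suffices to bound the product of the expectations of the two integrals by $\Gamma\nu^2$. If the $\tau_k$ are fixed, both constructions below give fixed protocols, so they prove the claim for $\Vfm$ as well.

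\medskip\noindent\emph{Step 1: the bound in terms of $\kappa$.}
Let $\sigma_t$ be null for $t<1$ and complete for $t\geq\kappa$. In between, let it be the union of the $\tau_k$ with $N_k(t)\geq1$. In this range $A_t=\sum_kN_k(t)\alpha_k/(\lambda_kt)$ belongs to $H_{\sigma_t}$. By~\eqref{Eq:Rates} and subadditivity,
\[
 \bbE_Ne(\sigma_t)\leq\bbE_N\|A_t-\bar a\|^2=\nu^2/t,\qquad\bbE_NC(\sigma_t)\leq t.
\]
The expected integrals are thus at most $\nu^2(1+\log\kappa)$ and $\log\kappa+1$.

\medskip\noindent\emph{Step 2: a construction for arbitrary costs.}
Relabel so that $c_1\leq\cdots\leq c_d$. For each record $x$ define $m_k=\max\tau_k(x)$ and
\[
 \Lambda_j=\sum_k\lambda_k\one\{m_k\geq j\},\qquad L_j=\frac1{c_j}\max_{i\leq j}c_i\Lambda_i,\qquad
 \rho=\sum_k\lambda_kc(\tau_k(x)),\qquad v=\sum_k\frac{|\alpha_k(x)|^2}{\lambda_k}.
\]
Then $\bbE\rho=1$ and $\bbE v=\nu^2$. Whether $\tau_k$ ever requests a variable with index at least $j$ is determined by $x_1,\ldots,x_{j-1}$. Hence so are $\Lambda_j$ and $L_j$. We have $L_j>0$, and $L_{j+1}=\max(\Lambda_{j+1},c_jL_j/c_{j+1})\leq L_j$. Moreover $c_jL_j$ is non-decreasing in $j$, and it is at most $\rho$ because $c$ is monotone. Let $\ell(j)=\min\{i:c_i\geq c_j/d\}$, which is non-decreasing in $j$. Then
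\begin{equation}\label{Eq:L}
 \Lambda_j\leq L_j\leq L_{\ell(j)}\leq dL_j,\qquad\sum_{i<\ell(j)}c_i\leq c_j.
\end{equation}

At time $t$, call variable $j$ \emph{compulsory} if $tL_j\geq d$ and \emph{permitted} if $tL_{\ell(j)}\geq1$. Each of these sets is an initial segment of $[d]$ that grows with $t$, and compulsory variables are permitted. Call $j$ \emph{optional} if it is permitted but not compulsory. By~\eqref{Eq:L},
\begin{equation}\label{Eq:Window}
 j\text{ optional at time }t\quad\Longrightarrow\quad1/d\leq tL_j<d.
\end{equation}

The protocol $\sigma_t$ first records the compulsory variables in order. This is possible because $L_j$ is known once the preceding variables have been seen. It then runs each $\tau_k$ with $N_k(t)\geq1$, making a check whenever $\tau_k$ requests a variable $j$. The check records $i=1,\ldots,\ell(j)-1$ in turn, stopping before any $i$ with $tL_i<1$. If it stops early then $j$ is not permitted; otherwise $L_{\ell(j)}$ is now known. In either case we learn whether $j$ is permitted. If it is, we record it and continue, and if not we abandon $\tau_k$. Only permitted variables are ever recorded. Increasing $t$ only adds protocols and postpones each stop, so $(\sigma_t)$ is increasing.

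\medskip\noindent\emph{Step 3: its cost.}
Fix $x$ and use subadditivity to split the cost. The compulsory variables contribute to $\int c(\sigma_t(x))t^{-2}dt$ at most
\[
 \sum_jc_j\int_{d/L_j}^\infty\frac{dt}{t^2}=\frac1d\sum_jc_jL_j\leq\rho.
\]
Protocol $\tau_k$ is run with probability at most $\lambda_kt$. Any further variable recorded on its account is optional, and is of one of two kinds.

Those of the first kind have index less than $\ell(m_k)$. By~\eqref{Eq:Window} and~\eqref{Eq:L}, their expected contribution is at most
\[
 \sum_{i<\ell(m_k)}c_i\lambda_k\int_{1/(dL_i)}^{d/L_i}\frac{dt}t\leq2\lambda_kc(\tau_k(x))\log d.
\]
Those of the second kind lie in $\tau_k(x)$ and have index between $\ell(m_k)$ and $m_k$. Together they cost at most $c(\tau_k(x))$. If one of them is optional, then~\eqref{Eq:L} and~\eqref{Eq:Window} give $d^{-2}\leq tL_{m_k}<d$. Their expected contribution is therefore at most $3\lambda_kc(\tau_k(x))\log d$. Summing over $k$ and averaging over $x$,
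\begin{equation}\label{Eq:Cost}
 \bbE_N\int_0^\infty\frac{C(\sigma_t)}{t^2}\,dt\leq1+5\log d.
\end{equation}

\medskip\noindent\emph{Step 4: its error.}
Define
\[
 A_t=\sum_k\alpha_k\Bigl(\one\{m_k\text{ compulsory}\}+\frac{N_k(t)}{\lambda_kt}\one\{m_k\text{ optional}\}\Bigr).
\]
This is a function of the output of $\sigma_t$. Indeed, the compulsory variables reveal whether $m_k$ is compulsory, and if so they reveal $\alpha_k$. When $N_k(t)\geq1$ we also learn whether $m_k$ is permitted, and if so we learn $\alpha_k$. Hence $e(\sigma_t)\leq\bbE_P|A_t-\bar a|^2$. For almost every $x$,
\[
 \bbE_N|A_t-\bar a|^2=\frac1t\sum_k\frac{|\alpha_k|^2}{\lambda_k}\one\{m_k\text{ optional}\}+\biggl|\sum_{k:\,m_k\text{ not permitted}}\alpha_k\biggr|^2.
\]
By~\eqref{Eq:Window}, the first term integrates over $t$ to at most $2v\log d$.

For the second term, lay intervals of lengths $\lambda_k$ end to end from zero, in decreasing order of $m_k$. Let $g$ equal $|\alpha_k|/\lambda_k$ on the interval belonging to $k$, and zero elsewhere, so that $\int g^2=v$. If $j$ is the first variable not permitted at time $t$, the relevant intervals come first and have total length $\Lambda_j\leq L_{\ell(j)}<1/t$. By Hardy's inequality, the second term integrates to at most
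\[
 \int_0^\infty\biggl(\int_0^{1/t}g\biggr)^2dt=\int_0^\infty\biggl(\frac1u\int_0^ug\biggr)^2du\leq4v.
\]
Thus $\bbE_N\int e(\sigma_t)\,dt\leq(4+2\log d)\nu^2$. Combining this with~\eqref{Eq:Cost} proves the upper bounds, since $(4+2\log d)(1+5\log d)\leq11(1+\log d)^2$.

\medskip\noindent\emph{Step 5: sharpness.}
With unit costs $\kappa=d$, so Step 1 bounds both ratios by $(1+\log d)^2$. Both are at least $\Vm/\Vf$, so it remains to prove~\eqref{Eq:Factor}. In Example~\ref{Eg:Factor}, if $|S|=k$ then
\[
 \bar a_S=\frac{d+\sigma^2}{d(k+\sigma^2)}\sum_{j\in S}X_j,\qquad\|\bar a_S\|^2=\Bigl(1+\frac{\sigma^2}d\Bigr)^2\frac k{k+\sigma^2}.
\]
The conditional variance $u_k=\Var(a\mid X_S)$ is non-random, with $u_d=0$ and $u_{k-1}-u_k\geq\sigma^2/(k+\sigma^2)^2$. Hence $e(\tau)=\bbE u_{|\tau(X)|}$ for every protocol. Given an increasing family, put $T_k=\inf\{t:|\sigma_t(X)|\geq k\}$. The two integrals in Lemma~\ref{Lemma:Time} are then $\bbE\sum_kT_k(u_{k-1}-u_k)$ and $\bbE\sum_k1/T_k$. By Cauchy--Schwarz, their product is at least $\{\sum_k(u_{k-1}-u_k)^{1/2}\}^2$, as required.
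\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Pred}]
For any increasing family, the two integrals in Lemma~\ref{Lemma:Time} have sum at least $A$. Rescaling time makes them equal without changing their product. Hence $\Vm\geq A^2/4$, and the lower bound follows from Theorem~\ref{Thm:Mon}.

Choose protocols $\tau_i$ attaining $\mathcal K(2^i)$ up to errors $\epsilon_i$ with $\sum_i2^i\epsilon_i\leq\epsilon$. For all sufficiently negative $i$ the null protocol is optimal, and we choose it. Let $\sigma_t$ be the union of the $\tau_i$ with $2^i\leq t$. As $\mathcal K$ is non-increasing, the two integrals have sum at most
\[
 \sum_i\{2^ie(\tau_i)+2^{-i}C(\tau_i)\}\leq\sum_i2^i\mathcal K(2^i)+\epsilon\leq2A+\epsilon.
\]
Their product is therefore at most $(A+\epsilon/2)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemma:Dense}]
Every plan has $v_\phi\gamma_\phi\geq V$, by Cauchy--Schwarz. For each $\cX_j$, fix an increasing sequence of finite partitions that generates its $\sigma$-algebra. Consider the plans with rational weights whose decision rules and functions $\alpha_1,\ldots,\alpha_K$ depend only on the cells at some finite level, these functions taking rational values. There are countably many.

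Fix $P$ and a decomposition in~\eqref{Eq:V}. A protocol $\tau$ is specified by finitely many finite-valued decision rules. Each agrees with a rule of the above kind outside a set of arbitrarily small probability. There is thus an allowed protocol $\tau'$ with $\bbP\{\tau'(X)\neq\tau(X)\}$ as small as we like. A function $\alpha\in H_\tau$ has the form $\sum_S\one\{\tau=S\}g^S(x_S)$. Truncating the $g^S$, approximating them in $L^2(P)$ by rational cell functions, and then replacing $\tau$ by a sufficiently close $\tau'$, we approximate $\alpha$ in $L^2(P)$ and $C(\tau)$ simultaneously. Doing this for every component leaves a remainder $\alpha_0$ of arbitrarily small variance. Finally, positive rational weights approach equality in the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Upper}]
All bounds in this proof are uniform in the true distribution $Q$. There are at most $\log B$ plans in $\Phi_B$, and the number and size of their components are bounded by powers of $\log B$. By Hoeffding's inequality there is an event, determined by the pilot sample and of probability $1-O(B^{-2})$, on which
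\begin{equation}\label{Eq:Pilot}
 \max_{\phi\in\Phi_B}\bigl\{|v_\phi(\hat P)-v_\phi(Q)|+|\gamma_\phi(\hat P)-\gamma_\phi(Q)|\bigr\}\leq B^{-1/5}.
\end{equation}
Also $c_{\min}\leq\gamma_\phi\leq c([d])$. On this event and for large $B$, the second stage has conditional expected cost at most $B-B/(2\log B)$. That cost is a sum of $O(B)$ bounded independent terms, and the pilot costs $O(B^{1/2})$. By Hoeffding's inequality again, the procedure stops early with probability $O(B^{-2})$.

Let $\theta^\circ$ be the estimator that we would compute if we never stopped early. It is bounded by a power of $\log B$, so early stopping and the failure of~\eqref{Eq:Pilot} contribute $o(1/B)$ to the risk. Given the pilot, $\theta^\circ$ is unbiased. On the event~\eqref{Eq:Pilot}, $B$ times its conditional variance equals
\[
 \{1+o(1)\}\,v_{\hat\phi}(Q)\gamma_{\hat\phi}(\hat P)=\{1+o(1)\}\hat V+o(1),\qquad\text{where}\quad\hat V=\min_{\phi\in\Phi_B}v_\phi(Q)\gamma_\phi(Q)+o(1).
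\]
Each $\phi_i$ belongs to $\Phi_B$ for large $B$, and $v_{\phi_i}\gamma_{\phi_i}$ is continuous in total variation. Lemma~\ref{Lemma:Dense} now gives Theorem~\ref{Thm:Main}(i), and shows that $\hat V\to V(P)$ in probability when $Q=P$. Given the pilot, $B^{1/2}(\theta^\circ-\theta)$ is a sum of independent centred terms that are uniformly $o(1)$. The Lindeberg--Feller theorem completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Ext}}

\begin{proof}[Proof of Theorem~\ref{Thm:MAR}]
We construct informative sets of variables that are hard to find, but whose number is almost the same for every record. Put
\[
 k=\lceil5\log_2d\rceil+2,\qquad m=\lfloor d/2\rfloor,\qquad\delta=\frac1{2d\binom m{k-1}},\qquad G=\delta\binom dk.
\]
For large $d$ we have $\binom dk\geq\binom d{k-1}\geq2^{k-1}\binom m{k-1}$, so $G\geq d^4$. Declare each pair $(S,u_S)$, with $|S|=k$ and $u_S\in[d^3]^S$, to be \emph{good} independently with probability $\delta$. With positive probability both of the following hold.
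\begin{itemize}
\item[(a)] For every $u\in[d^3]^d$, the number of good pairs $(S,u_S)$ is between $(1-1/d)G$ and $(1+1/d)G$.
\item[(b)] For every $T$ with $|T|\leq m$, every $u_T$ and every $j\notin T$, at most $d^2$ values of $u_j$ make some $S$ with $j\in S\subseteq T\cup\{j\}$ good.
\end{itemize}
Indeed, by Chernoff's bound (a) fails with probability at most $2d^{3d}e^{-d^2/3}$. In (b), the $d^3$ values of $u_j$ give independent events of probability at most $1/(2d)$. Thus (b) fails with probability at most $d(d^3+1)^de^{-d^2/6}$. Fix a choice of good pairs satisfying both.

Let $X_j$ consist of a label $U_j\in[d^3]$ and a sign $W_{j,S}$ for each $k$-set $S\ni j$. Write $w_S=\prod_{j\in S}W_{j,S}$, and let $a(X)$ be $w_S$ for the lexicographically first good $S$. Under $P$, the labels and a sign $Z$ are independent and uniform. Given these, the $W_{j,S}$ are uniform subject to $w_S=Z$ for every good $S$. This is the secret-sharing scheme of \citet{benaloh}, and $a(X)=Z$ almost surely.

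For $|S|=k$ let $M_S(x_S)=\one\{S\text{ is good}\}/\{(1+2/d)G\}$, and give the remaining probability to $[d]$. By (a), $1/(d+2)\leq M_{[d]}\leq3/(d+2)$, so $\bbE(|R|\mid X)\leq k+3\leq5\log_2d+6$. Define $\psi=w_S$ when $R=S$ has size $k$, and
\[
 \psi=\frac{a-\sum_{|S|=k}M_Sw_S}{M_{[d]}}\qquad\text{when }R=[d].
\]
Then $\bbE(\psi\mid X=x)=a(x)$ for every $x$. Under $P$ we have $\psi=Z$, so its variance is one.

Now take any protocol $\tau$. If $T$ contains no good set, then the signs recorded in $X_T$ are uniform conditionally on $Z$ and all the labels. Hence, until the recorded set contains a good set, $Z$ and the unseen labels are conditionally uniform. By (b), each of the first $m+1$ measurements completes the first good set with conditional probability at most $1/d$. Therefore
\[
 \|E_\tau\bar a\|^2\leq\bbP\{\tau(X)\text{ contains a good set}\}\leq\frac{C(\tau)}d+\bbP\{|\tau(X)|>m\}\leq\frac{3C(\tau)}d.
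\]
So $(d/3)^{1/2}\bar a$ is feasible, and Proposition~\ref{Prop:Dual} gives $V\geq d/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Finite}]
The first inequality is immediate. There are finitely many protocols. Write $P_\tau$ for the mass function of the output of $\tau$, and let $\omega$ be the supremum of $\theta(P)-\theta(Q)$ over $P,Q,W\in\mathcal P$ such that
\begin{equation}\label{Eq:Modulus}
 \chi_\tau:=\sum_o\frac{\{P_\tau(o)-Q_\tau(o)\}^2}{W_\tau(o)}\leq\frac{4C_W(\tau)}B\qquad\text{for all }\tau.
\end{equation}
Here $0/0=0$, and other ratios with zero denominator are infinite. We show that $\mathcal R_{\mathrm{lin}}(B)\leq\omega^2\leq174\,\mathcal R(B)$.

For $\epsilon>\omega$ consider
\[
 F=(\bbE_P-\bbE_Q)\Bigl(a-\sum_\tau\alpha_\tau\Bigr)+\frac1\epsilon\sum_\tau\frac{\bbE_W(\alpha_\tau^2)}{\lambda_\tau}+\frac\epsilon B\sum_\tau\lambda_\tau C_W(\tau).
\]
This is continuous and convex in $(\lambda,\alpha)$, and affine in $(P,Q,W)$, which ranges over a compact convex set. By Sion's minimax theorem we may exchange the infimum and supremum. Minimising over $\alpha$ gives
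\[
 \theta(P)-\theta(Q)+\epsilon\sum_\tau\lambda_\tau\{C_W(\tau)/B-\chi_\tau/4\}.
\]
The infimum over $\lambda$ is $\theta(P)-\theta(Q)$ if~\eqref{Eq:Modulus} holds, and $-\infty$ otherwise. So there is a choice of $(\lambda,\alpha)$ with $\sup F\leq\epsilon$.

Let $b\geq0$ be the supremum of the first term of $F$ for this choice. Then the expected cost is at most $B$ under every $W$, and the variance is at most $\epsilon(\epsilon-b)$. A suitable $b_0$ makes the absolute bias at most $b/2$. Since $b\leq\epsilon$, the risk is at most $\epsilon^2$. Now let $\epsilon\downarrow\omega$.

Conversely, take $P,Q,W$ satisfying~\eqref{Eq:Modulus}. For $|t|<1$, let
\[
 P_t=\tfrac12W+\tfrac{1+t}4P+\tfrac{1-t}4Q\in\mathcal P.
\]
This has the form $(1+th)P_0$ with $h$ bounded. As $P_t\geq W/2$, the left-hand side of~\eqref{Eq:Info} is at most $\chi_\tau/8\leq C_W(\tau)/(2B)\leq C_{P_t}(\tau)/B$. Proposition~\ref{Prop:Info} at $P_0$, with $r=1$ and $\eta=1/B$, gives
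\[
 \mathcal R(B)\geq\frac{\{\theta(P)-\theta(Q)\}^2}{16(1+\pi^2)}.
\]
Since $16(1+\pi^2)<174$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Items}]
In this proof $\lesssim$ hides universal constants.

\emph{Upper bound.} Put $L=\lceil\log_2\min(B,d)\rceil$ and $Y_{-1}=\varphi(1/2)$. For $0\leq l\leq L$, let $Y_l$ be $\varphi$ of the average of $2^l$ of a subject's items drawn with replacement, except that $Y_L=a(X)$ if $d\leq B$. Then $\bbE\{Y_l-a(X)\}^2\leq2^{-l}$. So $Y_l-Y_{l-1}$ costs at most $2^{l+1}$ and has second moment $\lesssim2^{-l}$. Evaluate this difference on a Poisson number of new subjects with mean $\lambda_l=B/\{2^{l+1}(L+1)\}$, and divide the total by $\lambda_l$. Adding these estimates to $Y_{-1}$ gives expected cost at most $B$, variance $\lesssim L^2/B$ and squared bias at most $1/B$.

\emph{Lower bound.} Let $\epsilon_1,\epsilon_2,\ldots$ be independent and uniform on $\{-1,0,1\}$, and put
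\[
 \mu=\frac12+\sum_{l\geq1}5^{-l}\epsilon_l\in[1/4,3/4],\qquad\varphi(\mu)=\frac25\sum_{l\geq1}5^{-l}\epsilon_l^2.
\]
If two sequences first differ at position $l$, their values of $\mu$ differ by at least $5^{-l}/2$ and their values of $\varphi$ by at most $5^{-l}/2$. Thus $\varphi$ is well defined and extends to a $1$-Lipschitz function on $[0,1]$.

Under $P$, let the items be independent Bernoulli$(\mu)$ given $\mu$. Let $L$ now be the largest integer with $25^L\leq\min(B,d)$, and define
\[
 g=\sum_{l=1}^L5^l(\epsilon_l^2-2/3),\qquad h=\bbE(g\mid X).
\]
Then $|h|\leq5^L$. Since $\Var(\epsilon_l^2)=2/9$ and $\bbE|\bar X-\mu|\leq1/(2d^{1/2})$,
\begin{equation}\label{Eq:Signal}
 \langle\bar a,h\rangle\geq\bbE\{\varphi(\mu)g\}-\frac{5^L}{2d^{1/2}}\geq\frac{4L}{45}-\frac12.
\end{equation}

We claim that $\|E_\tau h\|^2\lesssim C(\tau)$ for every protocol. Let $T=|\tau(X)|$, and let $p(u)=u^{T_1}(1-u)^{T-T_1}$, where $T_1$ is the number of ones seen. This is the likelihood of the output at $\mu=u$. On $[1/4,3/4]$ we have $|(\log p)''|\leq16T$. Put $D^2=(\log p)'(\mu)^2+T$. Given $\mu$, the score is a martingale stopped at the bounded time $T$, whose increments have variance $1/\{\mu(1-\mu)\}$. Hence $\bbE D^2\lesssim\bbE T=C(\tau)$.

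Let $p_-,p_0,p_+$ be the values of $p$ when the $l$th digit of $\mu$ is set to $-1,0,1$. Given the output and all the other digits, the conditional mean of $\epsilon_l^2-2/3$ is
\[
 \zeta_l=\frac{p_+-2p_0+p_-}{3(p_++p_0+p_-)}.
\]
Suppose that $5^{-l}D\leq1$. On the interval spanned by these three arguments we then have $|(\log p)'|\leq33D$, so $p\lesssim p(\mu)$ and $|p''|\lesssim D^2p(\mu)$. Since $p(\mu)$ is one of $p_-,p_0,p_+$, Taylor's theorem gives $|\zeta_l|\lesssim25^{-l}D^2$. As $|\zeta_l|\leq1$ always,
\[
 \sum_{l=1}^L5^l|\zeta_l|\lesssim\sum_{l\geq1}\min(5^l,5^{-l}D^2)\lesssim D.
\]
Now $E_\tau h$ is the conditional expectation of $\sum_l5^l\zeta_l$ given the output. Jensen's inequality therefore proves the claim.

Finally, apply Proposition~\ref{Prop:Info} with $r=1/(2B^{1/2})$. We have $|th|\leq1/2$, so the claim gives~\eqref{Eq:Info} with a universal $\eta$. By~\eqref{Eq:Signal}, every procedure has worst-case risk at least a constant multiple of $L^2/B$, provided that $\min(B,d)$ is sufficiently large.
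\end{proof}

\end{document}
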